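# One Comparison Inequality for EF-BV: A Short Convergence Proof for Biased and Unbiased Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** EF-BV is a distributed proximal gradient method that accepts both biased and unbiased compressors. Its convergence is the leading result of Yi's dissertation (2025), where the Polyak–Łojasiewicz, Kurdyka–Łojasiewicz and nonconvex cases take three Lyapunov computations. We derive all three from one inequality, which compares an iteration of EF-BV with the uncompressed quadratic model at an arbitrary test point. Each case then takes a few lines, with the original Lyapunov function and rate. For regularized problems, the proof allows a larger stepsize and avoids an unjustified step in the published argument.

## 1 Introduction

We study the distributed problem

$$\min_{x\in\mathbb R^d}\ f(x)+R(x),\qquad f:=\frac1n\sum_{i=1}^n f_i ,$$

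in which worker $i$ holds $f_i$ and sends compressed vectors to a server.

The dissertation of Yi (2025) collects five projects. We take as its main theorem the one announced first in its abstract: the convergence of EF-BV, stated in three parts as Theorems 2.4.1, 2.4.2 and 2.5.1, and first published by Condat et al. (2022). Two later chapters also call a result "main". Appendix C proves those results for completeness.

**Prior work: analyses of error feedback.** EF-BV contains DIANA (Mishchenko et al., 2024) and EF21 (Richtárik et al., 2021). For $R=0$, its published proof follows that of EF21, which combines the descent lemma of Li et al. (2021), a recursion for the control variates, and a lemma on a quadratic stepsize condition. For $R\neq0$, Condat et al. (2022) derive another descent inequality and transfer a gradient from the old iterate to the new one, so as to apply the Kurdyka–Łojasiewicz (KŁ) condition there.

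We know of no other proof of the regularized theorem. Fatkhullin et al. (2025) analyze proximal EF21 under a condition on the gradient mapping. Berg Thomsen et al. (2026) obtain tight rates for EF21 with strongly convex local functions and no regularizer.

**Prior work: quadratic models.** Our tools come from the theory of uncompressed proximal methods. They are the three-point inequality (Chen and Teboulle, 1993), used with inexact gradients by Reddi et al. (2016), and the evaluation of a model at a well-chosen point (Nesterov, 2013). The minimum of the model is the forward–backward envelope of Patrinos and Bemporad (2013).

Karimi et al. (2016) define their proximal-PŁ condition through this minimum and show that it is equivalent to the KŁ condition, up to constants. Attouch and Bolte (2009) study proximal points under the KŁ condition. For exact rates without compression, see the preprint arXiv:2612.26582.

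**Motivation and challenge.** In the existing proofs, the growth assumption enters the Lyapunov computation, so each assumption needs its own computation. Passing to an equivalent assumption would change the constants of the theorem. This leads to the question:

*Can compression be handled once, before any growth assumption is made, with no loss in the constants?*

**Contributions.** It can.

1. We prove one comparison inequality (Proposition 1), valid with or without a regularizer. For $R=0$, it is the EF21 argument in compact form.
2. We obtain the regularized theorem by applying the KŁ condition at an auxiliary proximal point. Its parameter is the stepsize multiplied by the desired rate. This removes the second descent inequality and the gradient transfer.
3. As a by-product, the term $2L$ in the stepsize bound of the regularized theorem becomes $L$.

| | Yi (2025) | This paper |
|---|---|---|
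| Lyapunov computations | three | one |
| Descent inequalities | two | one |
| Lemmas imported from EF21 | two | none |
| Gradient transfer in the KŁ case | yes | no |
| Stepsize bound for $R\ne0$, with $K$ as in (2) | $1/(2L+K)$ | $1/(L+K)$ |

## 2 Basic facts and notation

### 2.1 Functions

Each $\nabla f_i$ is $L_i$-Lipschitz, $\nabla f$ is $L$-Lipschitz, and $\tilde L^2:=\frac1n\sum_iL_i^2$. The regularizer $R$ is proper, closed and convex, and $f+R$ is bounded below. We write

$$F:=f+R-\inf(f+R)\ \ge 0 .$$

The KŁ condition with constant $\mu>0$ is

$$\|\nabla f(x)+u\|^2\ge2\mu F(x)\qquad\text{for all }x\text{ and all }u\in\partial R(x).\tag{1}$$

For $R=0$, this is the Polyak–Łojasiewicz (PŁ) condition.

### 2.2 Compressors and their properties

Let $\eta\in[0,1)$ and $0\le\omega_{\rm av}\le\omega$. The compressors $\mathcal C_i^t$ are independent across iterations, but may be dependent across workers. For all $z_1,\dots,z_n\in\mathbb R^d$, they satisfy

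$$\|\mathbb E\,\mathcal C_i^t(z_i)-z_i\|\le\eta\|z_i\|,\qquad \mathbb E\|\mathcal C_i^t(z_i)-\mathbb E\,\mathcal C_i^t(z_i)\|^2\le\omega\|z_i\|^2,$$

$$\mathbb E\Big\|\frac1n\sum_i\big(\mathcal C_i^t(z_i)-\mathbb E\,\mathcal C_i^t(z_i)\big)\Big\|^2\le\frac{\omega_{\rm av}}n\sum_i\|z_i\|^2 .$$

## 3 EF-BV and the comparison inequality

Fix $\gamma>0$ and $\lambda,\nu\in(0,1]$. From $x^0,h_1^0,\dots,h_n^0$, EF-BV iterates

$$d_i^t=\mathcal C_i^t\big(\nabla f_i(x^t)-h_i^t\big),\qquad h_i^{t+1}=h_i^t+\lambda d_i^t,$$

$$g^{t+1}=\frac1n\sum_i(h_i^t+\nu d_i^t),\qquad x^{t+1}=\operatorname{prox}_{\gamma R}(x^t-\gamma g^{t+1}).$$

We assume $F(x^0)<\infty$, since the bounds below are otherwise trivial. Expectation conditional on the history at the start of iteration $t$ is written $\mathbb E_t$.

The constants are those of the source. Let

$$r:=(1-\lambda+\lambda\eta)^2+\lambda^2\omega,\qquad r_{\rm av}:=(1-\nu+\nu\eta)^2+\nu^2\omega_{\rm av}.$$

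Throughout, $r<1$, and $r,r_{\rm av}>0$ so that the source's formulas are defined. Given $s>0$, let

$$\theta:=s(1+s)\frac r{r_{\rm av}},\qquad K:=\frac{\tilde L}{s}\sqrt{\frac{r_{\rm av}}r},\tag{2}$$

$$G^t:=\frac1n\sum_i\|\nabla f_i(x^t)-h_i^t\|^2,\qquad \Psi^t:=F(x^t)+\frac\gamma{2\theta}G^t .$$

An uncompressed proximal gradient step from $x$ minimizes the model

$$Q_x(y):=f(x)+\langle\nabla f(x),y-x\rangle+R(y)+\frac{\|y-x\|^2}{2\gamma}-\inf(f+R).$$

**Proposition 1 (comparison inequality).** *If $s>0$ and $0<\gamma\le1/(L+K)$, then for all $t\ge0$,*

$$\mathbb E_t\Psi^{t+1}\le\min_y Q_{x^t}(y)+(1+s)^2r\cdot\frac\gamma{2\theta}G^t .\tag{3}$$

After (3), it only remains to find a point $y$ at which the model is small. That task involves neither compression nor randomness. Appendix A contains the complete proofs of Proposition 1 and of the three theorems below.

## 4 Linear convergence results

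As in the source, $f$ is convex in this section, and $s:=\sqrt{(1+r)/(2r)}-1$. Thus $(1+s)^2r=(1+r)/2$.

**Theorem 1** (Yi, Theorem 2.4.1). *Let $R=0$, let (1) hold, and let $0<\gamma\le1/(L+K)$. Then for all $t\ge0$,*

$$\mathbb E\Psi^t\le\max\Big(1-\gamma\mu,\ \frac{1+r}2\Big)^t\,\Psi^0 .$$

**Theorem 2** (Yi, Theorem 2.4.2, with a wider stepsize range). *Let (1) hold and let $0<\gamma\le1/(L+K)$. Then for all $t\ge0$,*

$$\mathbb E\Psi^t\le\rho^t\,\Psi^0,\qquad\rho:=\max\Big(\frac1{1+\gamma\mu/2},\ \frac{1+r}2\Big).$$

**Remark 1 (the published proof).** For $\gamma\le1/(2L+K)$, the dissertation's proof of Theorem 2.4.2 reaches

$$\Big(1+\frac{\gamma\mu}2\Big)F(x^{t+1})\le F(x^t)+\frac\gamma2\|g^{t+1}-\nabla f(x^t)\|^2-c\|x^{t+1}-x^t\|^2,$$

where $c=\frac1{2\gamma}-\frac L2-\frac{\gamma L^2}2>0$. It then divides by $1+\gamma\mu/2$ but leaves the negative term undivided, which does not follow. Theorem 2 shows that the stated conclusion is nevertheless true.

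**Remark 2 (convexity).** The proof of Theorem 1 does not use convexity of $f$. The short proof of Theorem 2 does. Appendix B shows that this assumption can also be dropped.

## 5 Sublinear convergence in the nonconvex case

Here $f$ need not be convex, and $s:=1/\sqrt r-1$. Thus $(1+s)^2r=1$.

**Theorem 3** (Yi, Theorem 2.5.1). *Let $R=0$ and $0<\gamma\le1/(L+K)$. For $T\ge1$, draw $\hat x^T$ uniformly from $x^0,\dots,x^{T-1}$. Then*

$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2\big(f(x^0)-\inf f\big)}{\gamma T}+\frac{G^0}{\theta T}.$$

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Write $x=x^t$, $x^+=x^{t+1}$, and

$$e_i:=\nabla f_i(x)-h_i^t,\qquad \varepsilon:=g^{t+1}-\nabla f(x)=\frac1n\sum_i(\nu d_i^t-e_i).$$

For $\tau\in(0,1]$, the triangle inequality gives $\|\tau\,\mathbb E_td_i^t-e_i\|\le(1-\tau+\tau\eta)\|e_i\|$. Adding variance to squared bias, and using Jensen's inequality for the bias of the average, we get

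$$\mathbb E_t\|\lambda d_i^t-e_i\|^2\le r\|e_i\|^2,\qquad\mathbb E_t\|\varepsilon\|^2\le r_{\rm av}G^t .$$

The next residual of worker $i$ is $(e_i-\lambda d_i^t)+(\nabla f_i(x^+)-\nabla f_i(x))$. Apply $\|a+b\|^2\le(1+s)\|a\|^2+(1+1/s)\|b\|^2$ and note that $(1+1/s)\tilde L^2=\theta K^2$:

$$\mathbb E_tG^{t+1}\le(1+s)rG^t+\theta K^2\,\mathbb E_t\|x^+-x\|^2 .\tag{4}$$

Next, for every $y$,

$$\begin{aligned}
F(x^+)+\frac{\gamma K^2}2\|x^+-x\|^2&\le Q_x(x^+)\\
&\le Q_x(y)+\langle\varepsilon,y-x^+\rangle-\frac{\|y-x^+\|^2}{2\gamma}\\
&\le Q_x(y)+\frac\gamma2\|\varepsilon\|^2 .
\end{aligned}\tag{5}$$

The first line is $L$-smoothness together with $L+\gamma K^2\le L+K\le1/\gamma$. The second holds because $x^+$ minimizes the $\frac1\gamma$-strongly convex function $Q_x+\langle\varepsilon,\cdot\rangle$. The third completes a square.

Using (4) and then (5),

$$\mathbb E_t\Psi^{t+1}\le Q_x(y)+\frac\gamma{2\theta}\big(\theta r_{\rm av}+(1+s)r\big)G^t .$$

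By (2), the bracket equals $(1+s)^2r$. ∎

### A.2 Proof of Theorem 1

Since $R=0$,

$$Q_x\big(x-\gamma\nabla f(x)\big)=F(x)-\frac\gamma2\|\nabla f(x)\|^2 .\tag{6}$$

By (1), this is at most $(1-\gamma\mu)F(x)$. Insert this bound in (3), take expectations and iterate. ∎

### A.3 Proof of Theorem 2

The definition of $\rho$ gives $\gamma\mu\rho^2\ge\gamma\mu\rho/2\ge1-\rho>0$. Take the test point

$$y:=\operatorname{prox}_{\rho\gamma F}(x),\qquad\text{so that}\qquad v:=\frac{x-y}{\rho\gamma}\in\partial F(y)=\nabla f(y)+\partial R(y).$$

Put $D:=\|x-y\|^2/(2\gamma)=\gamma\rho^2\|v\|^2/2$. The subgradient inequality $F(x)\ge F(y)+\rho\gamma\|v\|^2$ and condition (1) at $y$ give, respectively,

$$\rho F(y)+2D\le\rho F(x),\qquad(1-\rho)F(y)\le\gamma\mu\rho^2F(y)\le D .$$

By convexity of $f$ and the sum of these two inequalities,

$$Q_x(y)\le F(y)+D\le\rho F(x).$$

Hence (3) yields $\mathbb E_t\Psi^{t+1}\le\rho\Psi^t$. Take expectations and iterate. ∎

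### A.4 Proof of Theorem 3

By (3) and (6), $\mathbb E_t\Psi^{t+1}\le\Psi^t-\frac\gamma2\|\nabla f(x^t)\|^2$. Take expectations, sum over $t<T$, and use $\Psi^T\ge0$:

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\Psi^0}{\gamma T}.$$

This is the claimed bound. ∎

## Appendix B: Theorem 2 without convexity of $f$

This extension is not needed for the source's theorem. It uses the familiar device of differentiating an infimal convolution in its parameter, as in Bobkov et al. (2001).

By (3), it suffices to show that $\min Q_x\le F(x)/(1+\gamma\mu/2)$. Since $Q_x(x)=F(x)$, we may assume $F(x)>0$. Fix $m\in(0,\mu)$ and $\tau_0\in(0,\gamma/2)$. The closed, coercive function

$$\Phi(y,\tau):=(1+m\tau)\Big(F(y)+\frac{\|y-x\|^2}{2\tau}\Big)$$

has a minimizer $(y,\tau)$ on $\mathbb R^d\times[\tau_0,\gamma/2]$.

Optimality in $y$ gives $v:=(x-y)/\tau\in\nabla f(y)+\partial R(y)$. We have $v\ne0$, since otherwise $y=x$ and (1) forces $F(x)=0$. By (1) again, $\partial_\tau\Phi=mF(y)-\frac12\|v\|^2<0$, so $\tau=\gamma/2$. Smoothness and $\gamma L\le1$ now give

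$$Q_x(y)\le F(y)+\frac{\|y-x\|^2}\gamma=\frac{\Phi(y,\gamma/2)}{1+m\gamma/2}\le\frac{\Phi(x,\tau_0)}{1+m\gamma/2}=\frac{1+m\tau_0}{1+m\gamma/2}F(x).$$

Let $\tau_0\to0$ and $m\to\mu$. ∎

## Appendix C: The main results of Chapters 3 and 5

The proofs in this appendix are direct forms of the arguments of Mishchenko et al. (2022) and Khaled and Jin (2023), respectively. We claim no new idea for them.

### C.1 Scafflix

Let $f_i$ be smooth and $\mu_i$-strongly convex with minimizer $x_i^\star$, and let $\alpha_i,p\in(0,1]$. Let $x^\star$ minimize $\sum_if_i(\alpha_ix+(1-\alpha_i)x_i^\star)$. Put

$$\tilde x_i^t:=\alpha_ix_i^t+(1-\alpha_i)x_i^\star,\qquad\tilde x_i^\star:=\alpha_ix^\star+(1-\alpha_i)x_i^\star,\qquad h_i^\star:=\nabla f_i(\tilde x_i^\star).$$

The gradient estimates satisfy $\mathbb E_tg_i^t=\nabla f_i(\tilde x_i^t)$ and $\mathbb E_t\|g_i^t-h_i^\star\|^2\le2A_iD_i+C_i$, where $D_i:=f_i(\tilde x_i^t)-f_i(\tilde x_i^\star)-\langle h_i^\star,\tilde x_i^t-\tilde x_i^\star\rangle$.

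An iteration has three steps.

1. Compute $\hat x_i=x_i^t-\frac{\gamma_i}{\alpha_i}(g_i^t-h_i^t)$.
2. Flip an independent coin. With probability $p$, set every $x_i^{t+1}$ to the average $\bar x$ of the $\hat x_j$ with weights proportional to $\alpha_j^2/\gamma_j$. Otherwise set $x_i^{t+1}=\hat x_i$.
3. Set $h_i^{t+1}=h_i^t+\frac{p\alpha_i}{\gamma_i}(x_i^{t+1}-\hat x_i)$.

These steps conserve $\sum_i\alpha_ih_i^t$, and optimality of $x^\star$ gives $\sum_i\alpha_ih_i^\star=0$. Exact convergence therefore requires $\sum_i\alpha_ih_i^0=0$, which we assume. The source prints this condition without the weights, but its reduction to i-Scaffnew needs them.

**Theorem 4** (Yi, Theorem 3.2.3). *Let $0<\gamma_i\le1/A_i$, let $\zeta:=\min(p^2,\min_i\gamma_i\mu_i)$, and let*

$$V^t:=\sum_i\Big(\frac1{\gamma_i}\|\tilde x_i^t-\tilde x_i^\star\|^2+\frac{\gamma_i}{p^2}\|h_i^t-h_i^\star\|^2\Big).$$

*Then $\mathbb EV^t\le(1-\zeta)^tV^0+\zeta^{-1}\sum_i\gamma_iC_i$.*

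Multiplying by $\min_i\gamma_i/n$ gives the source's normalization.

*Proof.* On $n$-tuples of vectors, use the inner product $\sum_i\langle a_i,b_i\rangle/\gamma_i$. Put

$$u_i:=\tilde x_i^t-\tilde x_i^\star,\qquad v_i:=\frac{\gamma_i}p(h_i^t-h_i^\star),\qquad w_i:=u_i-\gamma_i(g_i^t-h_i^\star),$$

so that $V^t=\|u\|^2+\|v\|^2$.

Without averaging, the next pair is $(u^+,v^+)=(w+pv,v)$. With averaging, $u^+-v^+=w-(1-p)v$, and

$$\langle u^+,v^+\rangle=\frac1p\Big\langle\bar x-x^\star,\sum_i\alpha_i(h_i^{t+1}-h_i^\star)\Big\rangle=0 .$$

By Pythagoras' theorem, the mean of $V^{t+1}$ over the coin is

$$p\|w-(1-p)v\|^2+(1-p)\big(\|w+pv\|^2+\|v\|^2\big)=\|w\|^2+(1-p^2)\|v\|^2 .$$

Strong convexity gives $\langle u_i,\mathbb E_tg_i^t-h_i^\star\rangle\ge D_i+\frac{\mu_i}2\|u_i\|^2$. Expanding the square and using $\gamma_iA_i\le1$, we get $\mathbb E_t\|w_i\|^2\le(1-\gamma_i\mu_i)\|u_i\|^2+\gamma_i^2C_i$. Thus $\mathbb E_tV^{t+1}\le(1-\zeta)V^t+\sum_i\gamma_iC_i$, and we iterate. ∎

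### C.2 SPPM-AS

Let $f_i$ be differentiable and $\mu_i$-strongly convex, and let $x_\star$ minimize $f$. Let $S$ be a nonempty random set of indices with $p_i:=\Pr(i\in S)>0$ for all $i$. Put

$$f_S:=\sum_{i\in S}\frac{f_i}{np_i},\qquad\mu_{\rm AS}:=\min_{C:\,\Pr(S=C)>0}\ \sum_{i\in C}\frac{\mu_i}{np_i},\qquad\sigma^2:=\mathbb E\|\nabla f_S(x_\star)\|^2 .$$

Then $f_S$ is $\mu_{\rm AS}$-strongly convex and $\mathbb E\nabla f_S(x_\star)=0$. The proof uses only these two properties, so it also covers the source's expectation formulation.

**Theorem 5** (Yi, Section 5.3.2). *Let $\gamma>0$ and $x_{t+1}=\operatorname{prox}_{\gamma f_{S_t}}(x_t)$, where the $S_t$ are independent copies of $S$. Then*

$$\mathbb E\|x_t-x_\star\|^2\le\frac{\|x_0-x_\star\|^2}{(1+\gamma\mu_{\rm AS})^{2t}}+\frac{\gamma\sigma^2}{\gamma\mu_{\rm AS}^2+2\mu_{\rm AS}} .$$

*Proof.* With $z_t:=x_t-x_\star$, optimality of the proximal step reads

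$$z_{t+1}+\gamma\big(\nabla f_{S_t}(x_{t+1})-\nabla f_{S_t}(x_\star)\big)=z_t-\gamma\nabla f_{S_t}(x_\star).$$

Pairing the left side with $z_{t+1}$ shows that its norm is at least $(1+\gamma\mu_{\rm AS})\|z_{t+1}\|$. Square and take expectations:

$$(1+\gamma\mu_{\rm AS})^2\,\mathbb E\|z_{t+1}\|^2\le\mathbb E\|z_t\|^2+\gamma^2\sigma^2 .$$

The last term in the theorem is the fixed point of this recursion. Subtract it and iterate. ∎
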